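# The Effective Sample Size of Gaussian Copula Graphical Models with Missing Values: A Four-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how missing values limit the estimation of a sparse non-paranormal precision matrix and its graph. Each entry is observed independently with probability $q=1-\delta$, the graph has degree at most $d$, and the precision matrix has $L_1$ norm at most $M$. Pairwise plug-in estimators have effective sample size $nq^2/M^2$. We prove that, for large $n$, the minimax effective sample size is
$$n\max\{q^2/M^2,\ q^{\lfloor 4(d+1)/3\rfloor}\}.$$
The exponent is exact for $d=4,7,10,\dots$ and is determined to within two for all other $d\ge4$. A new estimator attains it in polynomial time for fixed $d$. For Gaussian data with no bound on $M$ the answer changes: the minimax error first decays only as $(nq^{d})^{-1/4}$ and then as $(nq^{2d})^{-1/2}$, with both powers of $q$ sharp to leading order in $d$. Both lower bounds come from one pair of graphical models built on signed hypercubes.

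## 1 Introduction

Sparse precision estimation from complete data is well understood. CLIME [2] has entrywise error of order $M^2\sqrt{\log p/n}$, where $M$ is the $L_1$ norm of the precision matrix, and an adaptive version removes one factor of $M$ [3]. Graph recovery needs no conditioning assumption at all: $O(d\kappa^{-2}\log p)$ samples suffice if the degree is at most $d$ and every nonzero partial correlation has magnitude at least $\kappa$ [18, 12].

When values are missing, one can apply EM [21], or estimate each covariance from the samples containing that pair and plug the result into a complete-data method [13, 16, 5, 19]. Minimax lower bounds are known for covariance estimation [17, 4] and for regression with well-conditioned designs [23, 20]. They do not describe how missingness interacts with the degree and conditioning of a graphical model.

Rank correlations extend Gaussian methods to non-paranormal distributions [14, 24]. Wang, Fazayeli, Chatterjee and Banerjee [22] combined them with pairwise deletion in the DoPinG estimator, in order to learn whether the optimal rate survives missing values. They identified $nq^2$ as the effective sample size for the correlation matrix. For the precision matrix their bound is $M^2q^{-1}\sqrt{\log p/n}$. This leaves open whether the extra factor of $M$ is necessary, and what replaces $q^2$ if it is not.

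In this paper, we answer both questions. If the graph were known, one could regress each variable on its neighbors using the $nq^{d+1}$ samples in which all of them are present. Comparing two candidate neighborhoods in the same way leaves $nq^{2d+1}$ samples. Neither exponent is the right one. For large $n$, the minimax error on the scale of partial correlations is $\sqrt{\log p/n_{\rm eff}}$, where
$$n_{\rm eff}=n\max\{q^2/M^2,\ q^{k}\},\qquad k=\lfloor 4(d+1)/3\rfloor. \tag{1}$$
For $d=4,7,10,\dots$ this holds up to factors depending only on $d$ (Theorems 1 and 2). Recovering a graph with weak edges thus takes order $\kappa^{-2}\log p\cdot\min\{M^2q^{-2},q^{-k}\}$ samples. At degree four, which is used in the experiments of [22], the exponent is six.

The fraction $4/3$ has a simple source. Suppose that $x$ entries of each row are large enough to be identified. Two competing neighborhoods then cover about $2d-x$ variables. Alternatively, an entry can be debiased using only the identified parts of two rows, which cover $2x$ variables. The better of the two options is worst at $x=2d/3$. Our main task is to construct models in which there is no third option.

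The sample size at which (1) takes effect depends on $M$, and we show that it must. For Gaussian data with $M$ unrestricted, graph recovery takes
$$\log p\cdot\min\{\kappa^{-4}q^{-d},\ \kappa^{-2}q^{-2d}\}$$
samples, up to factors polynomial in $d$ and an arbitrarily small relative error in the powers of $q$, for large $d$ (Theorems 1 and 3).

Several ingredients are borrowed. Testing a neighborhood against its supersets is due to [18], and local complete cases were used for discrete fields in [6]. We also use truncated normal scores [15], a metric median [8] and the debiasing identity of [10]. The signed hypercube is Huang's [9], in the algebraic form of [11].

The rest of the paper is organized as follows. Section 2 describes the estimators, Section 3 proves the upper and lower bounds, and Section 4 concludes.

## 2 Precision Estimation from Local Complete Cases

Let $f_1,\dots,f_p$ be unknown strictly increasing functions such that $Z=(f_j(X_j))_{j\le p}\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix. We have $n$ independent copies of $X$. Each entry is observed with probability $q=1-\delta>0$, independently of everything else.

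Write $\Omega=\Sigma^{-1}$, and let $N_j\ni j$ be the support of its $j$-th row. The class $\mathcal U(d,M)$ consists of those $\Omega$ with all $|N_j|\le d+1$ and all absolute row sums at most $M$. We take $d$, $M$ and $q$ as known and assume $p\ge2d+1$. The loss is
$$\mathrm{Err}(\hat\Omega)=\max_{i,j}\frac{|\hat\Omega_{ij}-\Omega_{ij}|}{\sqrt{\Omega_{ii}\Omega_{jj}}}. \tag{2}$$
Note that $|\hat\Omega-\Omega|_\infty\le M\,\mathrm{Err}$. If all nonzero partial correlations have magnitude at least $\kappa$ and $\mathrm{Err}\le\kappa/5$, then thresholding the estimated partial correlations at $\kappa/2$ recovers the graph.

We write $|v|_S=(v^\top Sv)^{1/2}$, and $C,c$ denote positive constants that may change between lines.

### 2.1 Local covariances with missing values

Let $\hat F_j$ be the empirical distribution function of the observed values of $X_j$ in the first half of the sample, clipped to $[1/n,1-1/n]$. On the second half, set $Y_j=\Phi^{-1}(\hat F_j(X_j))$. For data known to be centered Gaussian, set $Y=X$ instead.

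Split the second half into $\lceil Cd\log p\rceil$ equal groups. For a set $T$ of at most $2d+1$ variables, average $Y_TY_T^\top$ within each group over the samples that contain all of $T$. Let $\hat S(T)$ be the group average that centers the smallest ball containing more than half of these averages, in the Thompson metric $\|\log(S^{-1/2}S'S^{-1/2})\|_2$. The tolerance for sets of size $b$ is
$$\tau_b=C_0\left(\sqrt{\frac{d^3\log p}{nq^b}}+\zeta\right),\qquad \zeta=\frac{dM\log^3(np)}{nq}, \tag{3}$$
where $C_0$ is a large absolute constant. For Gaussian data we take $\zeta=0$. Put $\bar\tau=\tau_{2d+1}$.

### 2.2 Stable neighborhoods

For $T\ni j$, let $w_j(T)=\hat S(T)^{-1}e_j$, padded with zeros. Call a set $T_0\ni j$ of size $d+1$ *stable* if
$$|w_j(T)-w_j(T_0)|_{\hat S(T)}\le6\tau_{|T|}\,|w_j(T_0)|_{\hat S(T_0)} \tag{4}$$
for every $T\supseteq T_0$ with $|T|\le2d+1$. Choose a stable set $T_j$ and put $\hat w_j=w_j(T_j)$, with entries $\hat w_{jl}$. The *core* of row $j$ is
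$$K_j=\{l\in T_j:\ |\hat w_{jl}|>28\bar\tau\sqrt{\hat w_{jj}\hat w_{ll}}\}.$$

### 2.3 Core-corrected estimate

Let $\mathcal P_j$ be the partition of $T_j$ into $K_j$ and singletons, and let $\hat w_{j,P}$ be the restriction of $\hat w_j$ to $P$. The corrected estimate is
$$\tilde W_{ij}=\hat w_{ij}+\hat w_{ji}-\sum_{P\in\mathcal P_i}\sum_{P'\in\mathcal P_j}\hat w_{i,P}^\top\,\hat S(P\cup P')\,\hat w_{j,P'}. \tag{5}$$

**Algorithm 1** Core-corrected precision estimation

1. Compute $\hat S(T)$ for $|T|\le2d+1$, then $\hat w_j$ and $K_j$ for every $j$.
2. For each pair $(i,j)$, with $k$ as in (1):
   - if $|K_i|>k/2$, set $\hat W_{ij}=\hat w_{ij}$;
   - else if $|K_j|>k/2$, set $\hat W_{ij}=\hat w_{ji}$;
   - else set $\hat W_{ij}=\tilde W_{ij}$.
3. Output $\hat\Omega_{ij}=\hat W_{ij}\big(\hat S(\{i\})\hat S(\{j\})\big)^{1/2}$.

The output is zero if a step is undefined. The running time is polynomial in $n$ and $p^d$. We also use three simpler variants, all of which set $\hat W_{ij}=\hat w_{ij}$ in step 2.

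- The *uncorrected* variant makes no other change.
- The *best-subset* variant chooses $T_j\ni j$ of size $d+1$ to maximize $(\hat S(T_j)^{-1})_{jj}$.
- The *pairwise* variant takes $\hat S(T)$ to be a submatrix of the Kendall's tau estimate of $\Sigma$ from [22], with every tolerance equal to $\tau_*=C_0dMq^{-1}\sqrt{\log p/n}$.

## 3 Theoretical Analysis

We first show that the local covariances are accurate in relative terms, up to one common rescaling of the variables.

**Lemma 3.1** *With probability at least $1-1/p$, there is a positive diagonal matrix $D$ such that $\Gamma=D\Sigma D$ satisfies*
$$(1-\tau_{|T|})\Gamma_T\preceq\hat S(T)\preceq(1+\tau_{|T|})\Gamma_T \tag{6}$$
*for every $T$ with $|T|\le2d+1$ and $\tau_{|T|}\le1/28$. Here $\Gamma_T$ is the principal submatrix on $T$.*

*Proof:* We may assume $\tau_1\le1/28$. Let $\ell=\log(np)$ and $u(z)=\min\{\Phi(z),1-\Phi(z)\}$, and write $Y_j=g_j(Z_j)$. Apply a Chernoff bound to the number of observed values, and Bernstein's inequality at the quantiles $i/n$. By monotonicity, with probability at least $1-1/(2p)$ every latent empirical distribution function is within
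$$C\big(\sqrt{u(z)\ell/(nq)}+\ell/(nq)\big)$$
of $\Phi(z)$ for all $z$.

Where $u(z)\ge C'\ell/(nq)$, this deviation is at most $u(z)/2$. Since $(\Phi^{-1})'(t)\le C/\min(t,1-t)$, there we have $(g_j(z)-z)^2\le C\ell/(nq\,u(z))$, and also $z^2\le C\ell$. On the remaining tails, $g_j^2\le2\ell$. Integration gives
$$\mathbb E\,(1+Z_j^2)(g_j(Z_j)-Z_j)^2\le C\ell^3/(nq),$$
where we condition on the first half from now on.

Put $D_{jj}=\mathbb E\,g_j(Z_j)Z_j\in[1/2,2]$ and $\xi_j=Y_j-D_{jj}Z_j$. Then $\mathbb E(1+Z_j^2)\xi_j^2\le C\ell^3/(nq)$, and $\mathbb E\,\xi_jZ_l=\Sigma_{jl}\,\mathbb E\,\xi_jZ_j=0$ for all $l$. For Gaussian data, $\xi=0$ and the preceding steps are not needed.

Fix $T$ of size $b$, and set $z=\Gamma_T^{-1/2}(DZ)_T$ and $y=\Gamma_T^{-1/2}\xi_T$. Then $z$ is standard normal and $\mathbb Ezy^\top=0$. From $\|\Gamma_T^{-1}\|_2\le4M$ and $\mathbb E(|z|^2\mid Z_j)=b-1+Z_j^2$, we get $\mathbb E|y|^2\le C\zeta$ and $\mathbb E|z|^2|y|^2\le Cb\zeta$.

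An average of $N$ copies of $(z+y)(z+y)^\top$ therefore has expected spectral distance at most $C(b/\sqrt N+\zeta)$ from $I$. With probability at least $0.9$, a group has $N\ge cnq^b/(d\log p)$ complete cases. By Markov's inequality, each group average is within $\tau_b/6$ of $\Gamma_T$ in the Thompson metric with probability at least $0.8$.

By Hoeffding's inequality and a union bound, more than half of the groups have this property for every $T$, except with probability $1/(2p)$. The triangle inequality then puts $\hat S(T)$ within $\tau_b/2$ of $\Gamma_T$, which gives (6). ∎

### 3.1 Upper Bounds

**Theorem 1** *Let $\Omega\in\mathcal U(d,M)$. Each of the following holds with probability at least $1-1/p$, with absolute constants.*

*(a) If $\bar\tau\le1/28$, Algorithm 1 has $\mathrm{Err}\le C[(1+d^2M\bar\tau^2)\tau_k+\bar\tau^2]$.*

*(b) If $\bar\tau\le1/28$, the uncorrected variant has $\mathrm{Err}\le C\bar\tau$.*

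*(c) If $\tau_{d+1}\le1/28$, the best-subset variant has $\mathrm{Err}\le C\sqrt{\tau_{d+1}}$.*

*(d) If $\tau_*\le1/28$, the pairwise variant has $\mathrm{Err}\le C\tau_*$.*

*In particular, suppose $n\ge Cd^5M^2q^{-(2d+2)}\log^6(np)$. Use the pairwise variant if $q^2/M^2\ge q^k$, and Algorithm 1 otherwise. Then*
$$\mathrm{Err}\le Cd^{3/2}\sqrt{\log p/n_{\rm eff}}. \tag{7}$$

*Proof:* Work on the event (6). Let $W=\Gamma^{-1}$, with columns $w_j$. Since $\Omega_{ij}=W_{ij}\sqrt{\Gamma_{ii}\Gamma_{jj}}$, step 3 adds only $O(\tau_1)$ to the loss. So it suffices to bound $|\hat W_{ij}-W_{ij}|/\sqrt{W_{ii}W_{jj}}$. For every vector $v$,
$$|v_l|=|w_l^\top\Gamma v|\le\sqrt{W_{ll}}\,|v|_\Gamma. \tag{8}$$

The vector $\Gamma_T^{-1}e_j$ is the $\Gamma$-orthogonal projection of $w_j$ onto the vectors supported in $T$, so it equals $w_j$ when $T\supseteq N_j$. By (6),
$$|w_j(T)-\Gamma_T^{-1}e_j|_\Gamma\le2\tau_{|T|}\sqrt{W_{jj}}. \tag{9}$$
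Also, $|w_j(T)|^2_{\hat S(T)}=(\hat S(T)^{-1})_{jj}$ is always at most $2W_{jj}$, and is at least $W_{jj}/(1+\tau_{|T|})$ when $T\supseteq N_j$. Hence every $T_0\supseteq N_j$ of size $d+1$ is stable. For any stable $T_j$, applying (4) and (9) to $T=T_j\cup N_j$ gives
$$|\hat w_j-w_j|_\Gamma\le14\,\tau_{|T_j\cup N_j|}\sqrt{W_{jj}}. \tag{10}$$
With (8), this proves (b).

For (d), Theorem 1 of [22] bounds the entrywise error of the Kendall's tau estimate by $Cq^{-1}\sqrt{\log p/n}$, with probability at least $1-1/p$ when $nq^2\ge C\log p$. Since $\|\Sigma_T^{-1}\|_2\le M$, (6) holds with $\Gamma=\Sigma$ and tolerance $\tau_*$. The same argument applies.

For (c), maximality and (6) give $(\Gamma_{T_j}^{-1})_{jj}\ge(1-2\tau_{d+1})W_{jj}$. By Pythagoras, $|\Gamma_{T_j}^{-1}e_j-w_j|^2_\Gamma\le2\tau_{d+1}W_{jj}$. Now use (8) and (9).

For (a), (8) and (10) give $\hat w_{jj}/W_{jj}\in[1/2,3/2]$, and therefore $K_j\subseteq N_j$. Since $3k\ge4d+2$, a core with $|K_j|>k/2$ satisfies
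$$|T_j\cup N_j|\le2d+2-|K_j|\le 2d+1-\lfloor k/2\rfloor\le k.$$
So (10) handles the first two cases of step 2.

In the third case, every set $P\cup P'$ in (5) has at most $k$ elements. We use the identity
$$W_{ij}=\hat w_{ij}+\hat w_{ji}-\hat w_i^\top\Gamma\hat w_j+(\hat w_i-w_i)^\top\Gamma(\hat w_j-w_j).$$
Its last term is at most $C\bar\tau^2\sqrt{W_{ii}W_{jj}}$ in magnitude. Since $W_{ll}\Gamma_{ll}=\Omega_{ll}\le M$, the definition of the core gives
$$\sum_{P\in\mathcal P_j}|\hat w_{j,P}|_\Gamma\le|\hat w_j|_\Gamma+2\sum_{l\in T_j\setminus K_j}|\hat w_{jl}|\sqrt{\Gamma_{ll}}\le C(1+d\bar\tau\sqrt M)\sqrt{W_{jj}}.$$
By (6), the double sum in (5) is therefore within $C\tau_k(1+d^2M\bar\tau^2)\sqrt{W_{ii}W_{jj}}$ of $\hat w_i^\top\Gamma\hat w_j$. This proves (a).

Finally, the condition on $n$ gives $\zeta\le\sqrt{d^3\log p/n}$, $d^2M\bar\tau^2\le1$ and $\bar\tau,\tau_*\le1/28$. If $q^2/M^2<q^k$, it also gives $n\ge d^3q^{-(2d+k)}\log p$. As $k\ge d+1$, this implies $\bar\tau^2\le C\tau_k$. Now (7) follows from (a) and (d). ∎

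### 3.2 Two Graphs on a Signed Hypercube

Let $Q_m=\{0,1\}^m$, and let $x\oplus l$ be $x$ with bit $l$ flipped. Define matrices on $\mathbb R^{Q_m}$ by
$$\gamma_le_x=(-1)^{x_1+\dots+x_{l-1}}e_{x\oplus l}.$$
They are symmetric, square to $I$, and anticommute.

Fix $m\ge2$ and $s\ge1$. From now on, $C$ and $c$ may depend on $m$ and $s$, but on nothing else. Put $m_1=\lceil m/2\rceil$, $m_2=m-m_1$, $\alpha=\sum_{l\le m_1}\gamma_l$ and $\beta=\sum_{l>m_1}\gamma_l$. On a second cube $Q_s$, put $\sigma=s^{-1/2}\sum_{l\le s}\gamma_l$, so that $\sigma^2=I$. For $0<\theta\le1/4$, let
$$R=I+\theta\sigma,\qquad\Lambda=(m_1R^2+m_2I)^{1/2},$$
and define two symmetric matrices indexed by $Q_m\times Q_s$:
$$\begin{aligned}A&=I\otimes\Lambda+\alpha\otimes R+\beta\otimes I,\\ A'&=(I\otimes R^{-1})A=I\otimes\Lambda R^{-1}+\alpha\otimes I+\beta\otimes R^{-1}.\end{aligned} \tag{11}$$

Each of $R$, $R^{-1}$, $\Lambda$ and $\Lambda R^{-1}$ has the form $aI+b\sigma$ with $a\asymp1$ and $|b|\asymp\theta$. So every nonzero entry of $A$ or $A'$ has magnitude at least $c\theta$. Every row has at most
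$$k_1=1+m+s+sm_1$$
nonzero entries, with equality for even $m$. The two supports differ, because $A$ contains $\alpha\otimes\sigma$ and $A'$ contains $\beta\otimes\sigma$.

Put $\lambda_\pm=(m_1(1\pm\theta)^2+m_2)^{1/2}$ and $\gamma_\pm=((1\pm\theta)\alpha+\beta)/\lambda_\pm$. Then $\gamma_\pm^2=I$ and
$$A=\sum_\pm\lambda_\pm(I+\gamma_\pm)\otimes\frac{I\pm\sigma}2. \tag{12}$$
The matrix $A'$ has the same form with coefficients $\lambda_\pm/(1\pm\theta)$. Thus $A$ and $A'$ are positive semidefinite and have a common range $V$ of half the full dimension. With $A^+$ the pseudoinverse and $0<\eta\le1$,
$$\Delta:=(A'+\eta I)^{-1}-(A+\eta I)^{-1}=\theta(I\otimes\sigma)A^++O(\theta\eta). \tag{13}$$

To treat growing $d$, we replace each variable by a bundle of $r$ variables. Let $J$ be the $r\times r$ matrix with all entries $1/r$. For $\eta\le1/r$, set
$$G=(A\otimes J+\eta I)^{-1},\qquad G'=(A'\otimes J+\eta I)^{-1}.$$
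Since $\gamma_\pm$ and $\sigma$ have zero diagonal, (12) shows that $G$ and $G'$ have constant diagonals $g,g'\in[1/(2\eta),1/\eta]$. By (13), $|g-g'|\le C\theta$. Our two correlation matrices are $G/g$ and $G'/g'$.

Let $S$ be the random set of observed variables, and let $F\subseteq Q_m\times Q_s$ index the fully observed bundles. Define
$$\varrho(S)=\sup\left\{\frac{|u^\top(G'-G)u|}{u^\top Gu}:\ u\ne0,\ \operatorname{supp}u\subseteq S\right\}.$$
For such a $u$, let $v$ be the vector of its bundle sums divided by $\sqrt r$. Then $u^\top(G'-G)u=v^\top\Delta v$, and
$$\begin{aligned}u^\top Gu&=v^\top(A+\eta I)^{-1}v+\frac{|u|^2-|v|^2}\eta\\&\ge c\left(|v|^2+\frac{\operatorname{dist}(v,V)^2+|v_{F^c}|^2}{r\eta}\right).\end{aligned} \tag{14}$$
The last step uses Cauchy–Schwarz on each bundle in which $u$ has a zero.

**Lemma 3.2** *Suppose that $rk_1\le d+1$, $p\ge Cd$, $M\ge C/\eta$, $\theta\le c$ and*
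$$nr\,\mathbb E\big[(\varrho(S)+\theta\eta)^2;\ |S|\ge2\big]\le c\log(p/d). \tag{15}$$
*Then $\mathcal U(d,M)$ contains a family of Gaussian models, with all nonzero partial correlations of magnitude at least $c\theta$, for which the following holds. Every estimator of $\Omega$ has $\mathrm{Err}\ge c\theta$, and every estimator of the graph errs, with probability at least $1/2$ for some member of the family.*

*Proof:* Form $B=\lfloor p/(2^{m+s}r)\rfloor\ge16$ independent blocks, and make any remaining variables independent. In the reference model, every block has correlation matrix $G/g$. In model $b$, block $b$ has $G'/g'$ instead.

The precision matrices have row sums at most $C/\eta$ and, within blocks, diagonal entries of order $1/(r\eta)$. So the $B$ models lie in $\mathcal U(d,M)$ and have the stated partial correlations. Their graphs are distinct, and an estimate with $\mathrm{Err}<c\theta$ identifies $b$.

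By (13) and (14), $\varrho(S)\le C\theta$. The eigenvalues of $(G_S/g)^{-1}(G'_S/g')$ are within $C(\varrho(S)+\theta\eta)$ of one, and the two marginals agree if $|S|\le1$. The Kullback–Leibler divergence of the observed sample under model $b$ from the reference model is thus at most $C$ times the left side of (15). This is at most $\frac14\log B$, and Fano's inequality completes the proof. ∎

### 3.3 Optimality of the Four-Thirds Exponent

We need to know how sparse an eigenvector of the signed cube can be. A related question for the unsigned cube is studied in [1].

**Lemma 3.3** *If $\phi\ne0$ and $(\alpha+\beta)\phi=\sqrt m\,\phi$, then $|\operatorname{supp}\phi|\ge m+1$.*

*Proof:* Let the support have $n_0$ vertices of even parity and $n_1$ of odd parity, and let $E$ be the block of $\alpha+\beta$ between them. Then $\|EE^\top\|_2\ge m$. The diagonal entries of $EE^\top$ are at most $n_1$. Two distinct vertices of the cube are joined by either zero or two paths of length two, and two such paths have opposite signs. So the off-diagonal entries lie in $\{0,\pm1\}$. Gershgorin's theorem gives $m\le n_1+n_0-1$. ∎

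**Theorem 2** *Let $m\ge2$ and $r\ge1$ be integers with $r(m+2+\lceil m/2\rceil)\le d+1$. Suppose that $p\ge Cd$, $M\ge Cr$ and $n\ge q^{-(2d+1)}\log p$. Then for every estimator there is a Gaussian model in $\mathcal U(d,M)$ under which, with probability at least $1/2$,*
$$\mathrm{Err}\ge\frac c{r^{5/2}}\sqrt{\frac{\log(p/d)}{n\max\{q^2/M^2,\ q^{2r(m+1)}\}}}. \tag{16}$$
*Graph recovery also fails with worst-case probability at least $1/2$ when $\kappa$ equals the right side of (16). The constants depend only on $m$.*

*Proof:* Take $s=1$, so that the index set consists of two copies of $Q_m$ and $\sigma$ swaps them. Set
$$\eta=C/M,\qquad\mu=q^{r(m+1)}+q/M,\qquad\theta^2=\frac{c\log(p/d)}{nr^5\mu^2}.$$
The degree condition implies $3r(m+1)\le2d+1$. Hence $n\ge\mu^{-3}\log p$, and so $\theta^2\le c\mu$.

Let $V_*$ be the eigenspace in Lemma 3.3, with orthogonal projection $P_*$. By (12), the projection onto $V$ is $P_*\otimes I+O(\theta)$. Write $v=(v_1,v_2)$ for the parts of $v$ on the two copies, and put $\nu=r\eta+\theta^2$. Then (14) gives
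$$|v_{F^c}|^2+\operatorname{dist}(v_1,V_*)^2+\operatorname{dist}(v_2,V_*)^2\le C\nu\,u^\top Gu. \tag{17}$$
For $i=1,2$, define
$$\chi_i=\begin{cases}1&\text{if $F$ has at least $m+1$ points in copy $i$},\\0&\text{if no variable of copy $i$ is observed},\\\nu&\text{otherwise.}\end{cases}$$

We claim that $|v_i|^2\le C\chi_i\,u^\top Gu$. The first case follows from (14), and in the second $v_i=0$. In the third, Lemma 3.3 shows that $|(v_i)_{F^c}|^2+\operatorname{dist}(v_i,V_*)^2$ is a positive definite form in $v_i$. There are finitely many such forms, none depending on $\theta$, $\eta$ or $r$, so the claim follows from (17).

By (12) and (13),
$$\Delta=\frac\theta{2\sqrt m}P_*\otimes\sigma+O(\theta^2+\theta\eta).$$
The leading term only couples different copies. Therefore
$$\varrho(S)\le C\big(\theta\sqrt{\chi_1\chi_2}+\theta^2(\chi_1+\chi_2)+\theta\eta\big). \tag{18}$$

The first case in the definition of $\chi_i$ has probability at most $Cq^{r(m+1)}$. Copy $i$ meets $S$ with probability at most $Crq$, and $\mathbb P(|S|\ge2)\le Cr^2q^2$. Since $\nu rq\le Cr^2\mu$, we obtain
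$$\mathbb E\chi_i\le Cr^2\mu,\qquad\mathbb E[\chi_i^2;\ |S|\ge2]\le C(\mu+r^4\mu^2).$$
The variables $\chi_1$ and $\chi_2$ are independent. Using $\theta^2\le\mu$ and $\eta q\le C\mu$ in (18), we conclude that
$$\mathbb E\big[(\varrho(S)+\theta\eta)^2;\ |S|\ge2\big]\le Cr^4\theta^2\mu^2.$$
So (15) holds, and Lemma 3.2 applies. ∎

We now compare Theorems 1 and 2.

*Fixed degree.* For $d\ge4$, take $r=1$ and $m=\lfloor2(d-1)/3\rfloor$. The exponent $2(m+1)$ equals $k$, $k-2$ or $k-1$ according as $d\equiv1$, $2$ or $0\pmod 3$. For $d\equiv1$, (7) and (16) therefore match in $n$, $p$, $q$ and $M$ simultaneously.

*Growing degree.* Take $m$ large and fixed, and $r$ as large as allowed. For any $\epsilon>0$ and large $d$, this gives an exponent of at least $(4/3-\epsilon)d$, losing only a polynomial factor in $d$. The law thus also holds at a fixed missing probability.

*The entrywise norm.* The models in Theorem 2 have diagonal precision entries of order $M/r$ within blocks. So for $d=4,7,10,\dots$, the minimax value of $|\hat\Omega-\Omega|_\infty$ has order $M\sqrt{\log p/n_{\rm eff}}$ for large $n$. The DoPinG bound is then optimal exactly when $M\lesssim q^{1-k/2}$.

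### 3.4 Gaussian Models without a Bound on $M$

If $\eta\to0$ with $\theta$ fixed, only vectors lying exactly in $V$ carry information. We show that for large $s$, the sparse vectors in $V$ are just the rows of $A$ and $A'$. The norm bound in the next proof is the orientation argument of [7].

**Lemma 3.4** *Let $m$ be large, and let $U\subseteq Q_m$ with $|U|\le m^{3/2}$. There is a set $H\subseteq Q_m$ with $|H|\le400|U|(\log_2m)/m$ and the following property. Let $\gamma$ be symmetric and supported on the edges of $Q_m$, with $\gamma^2=I$ and entries of magnitude at most $2/\sqrt m$. Then every $\phi$ supported in $U$ with $\gamma\phi=\phi$ equals $(I+\gamma)h$ for some $h$ supported in $H$.*

*Proof:* Let $L=m/(200\log_2m)$. Call $U'\subseteq Q_m$ *thin* if $|U'|\le m^2$ and its induced subgraph has maximum degree at most $2L$.

A subgraph of the cube with minimum degree $t$ has at least $2^t$ vertices, by induction on splitting along a coordinate. So the edges of a thin set can be oriented with out-degrees at most $2\log_2m$. The oriented adjacency matrix has norm at most $(2L\cdot2\log_2m)^{1/2}$. Hence the principal submatrix of $\gamma$ on a thin set satisfies
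$$\|\gamma_{U'}\|_2\le8\sqrt{L(\log_2m)/m}<1. \tag{19}$$

Let $H$ be the set of vertices with at least $L$ neighbors in $U$. Two vertices share at most two neighbors, so any $t\le L/2$ vertices of $H$ together have at least $tL/2$ neighbors in $U$. For large $m$, this forces $|H|\le L/2$ and $|H|\le2|U|/L$.

In particular $H$ is thin, so $I+\gamma_H$ is invertible. Choose $h$ supported in $H$ such that $\psi=\phi-(I+\gamma)h$ vanishes on $H$. Then $\gamma\psi=\psi$, and $\psi$ is supported in $(U\cup N(H))\setminus H$, where $N(H)$ is the set of neighbors of $H$. A vertex outside $H$ has fewer than $L$ neighbors in $U$ and at most $2|H|\le L$ in $N(H)$. So this support is thin, and (19) gives $\psi=0$. ∎

**Lemma 3.5** *Let $m=2s^2$ with $s$ large. There is an integer $k_2=2s^3-O(s^2\log s)$, independent of $\theta$, such that every $v\in V$ with fewer than $k_2$ nonzero entries is a multiple of a row of $A$ or $A'$. Every such $v$ satisfies*
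$$|v^\top(I\otimes\sigma)A^+v|\le C\theta|v|^2. \tag{20}$$

*Proof:* Given a set $H$ in a cube, call a neighbor of $x\in H$ *private* if it lies outside $H$ and is adjacent to no other vertex of $H$. All but at most $2|H|$ neighbors of $x$ are private.

*The first cube.* Let $v\in V$ be nonzero, with at most $2s^3$ nonzero entries. View it as a map from $Q_m$ to $\mathbb R^{Q_s}$, with support $U\subseteq Q_m$. By (12), each coordinate of this map in an eigenbasis of $\sigma$ is supported in $U$ and fixed by $\gamma_+$ or $\gamma_-$. Lemma 3.4 gives $v=Ah$, where $h$ is supported on a set $H\subseteq Q_m$ of size $O(s\log s)$.

At a private neighbor $x\oplus l$ of $x\in H$, the value of $v$ is $\pm Rh(x)$ if $l\le s^2$, and $\pm h(x)$ otherwise. Writing $\operatorname{wt}(z)=|\operatorname{supp}z|+|\operatorname{supp}Rz|$, we get
$$|\operatorname{supp}v|\ge\big(s^2-O(s\log s)\big)\sum_{x\in H}\operatorname{wt}(h(x)). \tag{21}$$

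*The second cube.* Let $z\ne0$ have $\operatorname{wt}(z)\le2s$. Both $z$ and $\sigma z=(Rz-z)/\theta$ are supported in one set of at most $2s$ points. Apply Lemma 3.4 on $Q_s$ to $z\pm\sigma z$, with $\gamma=\pm\sigma$. This gives $z=z_0+\sigma z_1$, where $z_0$ and $z_1$ are supported on a common set of $O(\log s)$ points. Then $Rz=(z_0+\theta z_1)+\sigma(z_1+\theta z_0)$, and counting private neighbors gives
$$\operatorname{wt}(z)\ge\big(s-O(\log s)\big)\big(|\operatorname{supp}z_1|+|\operatorname{supp}(z_1+\theta z_0)|\big).$$
The last factor is at least one. If it equals one, then either $z_1=0$ and $z\propto e_y$, or $z_1=-\theta z_0$ and $z\propto(I-\theta\sigma)e_y\propto R^{-1}e_y$, for some $y\in Q_s$.

Thus every nonzero $z$ has weight at least $s-O(\log s)$. Outside these two families, its weight is at least $2s-O(\log s)$. By (21), a vector with fewer than $k_2$ nonzero entries is therefore a multiple of $A(e_x\otimes z)$, with $z=e_y$ or $z=R^{-1}e_y$. These are the rows of $A$ and $A'$.

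For such a row, $v^\top(I\otimes\sigma)A^+v=z^\top\sigma\Lambda z$. This is $O(\theta)$, because $\Lambda=\sqrt m\,I+O(\theta)$, $z=e_y+O(\theta)$ and $e_y^\top\sigma e_y=0$. Since $|v|\ge|\Lambda z|\ge c$, (20) follows. ∎

**Theorem 3** *For every $\epsilon\in(0,1)$ there are $C,c>0$ such that the following holds for all $d\ge C$, $p\ge Cd$, $n\ge1$ and $q\in(0,1]$. For every estimator there is a Gaussian model in $\mathcal U(d,\infty)$ under which, with probability at least $1/2$,*
$$\mathrm{Err}\ge c\min\left\{1,\ \left(\frac{\log(p/d)}{d\,nq^{(1-\epsilon)d}}\right)^{1/4},\ \left(\frac{\log(p/d)}{d\,nq^{(2-\epsilon)d}}\right)^{1/2}\right\}. \tag{22}$$
*Graph recovery also fails with worst-case probability at least $1/2$ when $\kappa$ equals the right side of (22).*

*Proof:* Take $m=2s^2$, so that $k_1=s^3+2s^2+s+1$. Choose $s$ large enough that $k_2\ge(2-\epsilon/2)k_1$, and put $r=\lfloor(d+1)/k_1\rfloor$. For large $d$, we have $rk_1\ge(1-\epsilon)d$ and $rk_2\ge(2-\epsilon)d$.

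Fix $\theta$. By (13), (14) and compactness of the unit sphere,
$$\limsup_{\eta\to0}\varrho(S)\le C\theta\sup\big\{|v^\top(I\otimes\sigma)A^+v|:\ v\in V,\ \operatorname{supp}v\subseteq F,\ |v|\le1\big\}.$$
By Lemma 3.5, the right side is zero if $|F|<k_1$, and at most $C\theta^2$ if $|F|<k_2$. It is always at most $C\theta$. Since $\mathbb P(|F|\ge t)\le Cq^{rt}$, every sufficiently small $\eta$ gives
$$\mathbb E(\varrho(S)+\theta\eta)^2\le C\big(\theta^4q^{rk_1}+\theta^2q^{rk_2}\big).$$
So (15) holds when $\theta$ is a small constant times the minimum in (22), and Lemma 3.2 applies. ∎

For Gaussian data, parts (b) and (c) of Theorem 1 do not involve $M$. Together with the trivial estimate $\hat\Omega=0$, they give
$$\mathrm{Err}\le C\min\left\{1,\ \left(\frac{d^3\log p}{nq^{d+1}}\right)^{1/4},\ \left(\frac{d^3\log p}{nq^{2d+1}}\right)^{1/2}\right\}.$$
This matches (22), apart from $\epsilon$ and polynomial factors in $d$. The fourth-root rate therefore governs the range from about $q^{-d}$ to about $q^{-3d}$ in $n/\log p$.

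## 4 Conclusions

We have determined the worst-case cost of missing values for sparse non-paranormal precision estimation and graph recovery in large samples. Pairwise plug-in estimation is optimal until $M$ reaches about $(1-\delta)^{-2d/3}$. Beyond that point, conditioning has no further effect on the leading term, and the effective sample size is about $n(1-\delta)^{4d/3}$. If $M$ is unrestricted, the root-$n$ regime for Gaussian data has effective sample size about $n(1-\delta)^{2d}$ and is preceded by a fourth-root regime.

Two gaps remain. We have not determined the exact integer exponent when $d\not\equiv1\pmod 3$, or the crossover between the regimes of Theorems 2 and 3 when $M$ grows with $n$.

## References

[1] B. Bollobás, J. Lee, and S. Letzter. Eigenvalues of subgraphs of the cube. *European Journal of Combinatorics*, 70, 2018.

[2] T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106, 2011.

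[3] T. Cai, W. Liu, and H. Zhou. Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *The Annals of Statistics*, 44, 2016.

[4] T. Cai and A. Zhang. Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. *Journal of Multivariate Analysis*, 150, 2016.

[5] R. Fan, B. Jang, Y. Sun, and S. Zhou. Precision matrix estimation with noisy and missing data. In *AISTATS*, 2019.

[6] L. Hamilton, F. Koehler, and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. In *NIPS*, 2017.

[7] T. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. In *FOCS*, 2006.

[8] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 17, 2016.

[9] H. Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Annals of Mathematics*, 190, 2019.

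[10] J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, 9, 2015.

[11] R. Karasev. Huang's theorem and the exterior algebra. *ArXiv*, 2019.

[12] J. Kelner, F. Koehler, R. Meka, and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. In *NeurIPS*, 2020.

[13] M. Kolar and E. Xing. Estimating sparse precision matrices from data with missing values. In *ICML*, 2012.

[14] H. Liu, F. Han, M. Yuan, J. Lafferty, and L. Wasserman. High-dimensional semiparametric Gaussian copula graphical models. *The Annals of Statistics*, 40, 2012.

[15] H. Liu, J. Lafferty, and L. Wasserman. The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *JMLR*, 10, 2009.

[16] P. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *The Annals of Statistics*, 40, 2012.

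[17] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 20, 2014.

[18] S. Misra, M. Vuffray, and A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. In *COLT*, 2020.

[19] S. Park, X. Wang, and J. Lim. Estimating high-dimensional covariance and precision matrices under general missing dependence. *Electronic Journal of Statistics*, 15, 2021.

[20] B. Risebrow and T. Berrett. Semi-supervised linear regression with missing covariates. *ArXiv:2602.13729*, 2026.

[21] N. Städler and P. Bühlmann. Missing values: sparse inverse covariance estimation and an extension to sparse regression. *Statistics and Computing*, 22, 2012.

[22] H. Wang, F. Fazayeli, S. Chatterjee, and A. Banerjee. Gaussian copula precision estimation with missing values. In *AISTATS*, 2014.

[23] Y. Wang, J. Wang, S. Balakrishnan, and A. Singh. Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *Journal of Multivariate Analysis*, 174, 2019.

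[24] L. Xue and H. Zou. Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *The Annals of Statistics*, 40, 2012.
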